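# Rigidity of Finite-Order Intensities in Stationary Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of local independence approximate the intensity of a point process by a Volterra expansion of finite order. We ask which stationary processes have intensities exactly of this form, assuming that the intensities are bounded away from zero. If they have an exponential moment, we show that the order is at most one. In particular, a marginalized linear Hawkes process with bounded kernels is either again a linear Hawkes process or has no expansion of finite order. We then consider bounded kernels of finite memory that are either nonnegative, or of arbitrary sign and zero at short lags. In this class, the models with a stationary version having all moments are exactly the cascades of subcritical linear Hawkes processes. With a single coordinate no moment condition is needed: every stationary process in the class is a linear Hawkes process.

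## 1 Introduction

In this paper, we study point processes whose intensities are polynomials in their past events. For a first example, imagine a neuron that responds to changes in its own firing rate:

$$\lambda_t=1+\beta\big(N[t-2,t-1)-N[t-3,t-2)\big)^2 .$$

At a constant rate, the difference has mean zero and variance twice the rate. This suggests that the model is stable when $\beta$ is small. We shall see that it has no stationary version for any $\beta>0$.

Intensities of this kind are used in causal structure learning. Marginalizing a Hawkes process generally destroys its linear form, and Thams (2019) and Thams and Hansen (2021) therefore test local independence by fitting

$$\lambda_t=h_0+\sum_{n=1}^{M}\ \sum_{s_1<\dots<s_n<t}h_n(t-s_1,\dots,t-s_n).\tag{1}$$

The inner sum runs over past events, with marks suppressed. They prove that general intensities can be approximated by such expansions as $M$ grows, and they use $M=2$ in practice.

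Which processes are gained by passing from $M=1$ to $M=2$, or to any finite $M$? Can a marginalized Hawkes process be one of them? We give three answers, all for stationary processes with intensities bounded away from zero.

1. **Order one or no finite order** (Theorem 3.1). If the intensities have an exponential moment, an expansion of finite order has order at most one. The kernels may be signed, unbounded and of infinite memory. The hypotheses are preserved by marginalization.
2. **Light tails require linear feedback** (Theorem 5.3). Suppose the kernels are bounded and of finite memory, and are either nonnegative or zero at short lags. An interaction on a feedback loop then forces a tail at least as heavy as a power law. This yields an exact description of the models with all moments finite.
3. **One coordinate** (Theorem 6.1). For the same kernels and a single coordinate, stationarity alone forces a linear Hawkes process.

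Volterra expansions for point processes go back to Brillinger (1975). Stability is well understood for linear and Lipschitz intensities (Hawkes and Oakes 1974; Brémaud and Massoulié 1996). Superlinear functions of a nonnegative filter can explode (Zhu 2013), and stationarity of rectified signed linear intensities is undecidable (Baeumer and Kresin 2026). In discrete time, the instability of polynomial autoregressions and the heavy tails of random linear recursions are classical (Tong 1990; Kesten 1973).

The closest earlier work concerns the quadratic Hawkes processes of Blanc, Donier and Bouchaud (2017). There, and in later studies (Kanazawa and Sornette 2021; *Asymmetric Zumbach Feedback* 2027), stability conditions or power laws are derived for particular nonlinear models. We treat all orders and all graphs, and our conclusion resembles the theorem of Marcinkiewicz (1939) that a polynomial cumulant generating function has degree at most two.

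The main difficulty is cancellation. With signed kernels, more events need not give a larger intensity, and later events may offset earlier ones. We show that the Poisson noise of the process limits this cancellation, using the decoupling idea of Costello, Tao and Vu (2006).

Section 2 introduces polynomial intensities, and Section 3 treats exponential moments. Section 4 bounds the probability that a polynomial is small. We apply these bounds to networks in Section 5 and to a single coordinate in Section 6. Section 7 discusses the results.

## 2 Intensities of Finite Order

In this section, we fix notation and recall the likelihood of a point process. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Polynomials in past events

Let $N$ be a point process on $\mathbb R\times V$, with $V$ finite. It has finitely many events in bounded intervals, and no two are simultaneous. Let $\mathcal F_t$ be its history. We describe the past at time $t$ by the marked **lags**

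$$x_t=\{(t-s,v):\ (s,v)\text{ is an event and }s<t\}.$$

Sets of lags are measured by Lebesgue measure times counting measure, and sets of tuples by the product measure. The space of $0$-tuples is a single point of measure one.

**Definition 2.1.** A **polynomial** is a function of a configuration $x$ of the form

$$F(x)=\sum_{y\subseteq x,\ \#y\le M}h(y),$$

where the restriction $h_n$ of $h$ to sets of size $n$ is a symmetric measurable **kernel**. For infinite $x$ we require absolute convergence. The **order** of $F$ is the largest $n$ for which $h_n$ is not zero almost everywhere. ∘

Iterated integrals that include the diagonals also define polynomials, since the diagonal terms can be moved into kernels of lower order. We say that $N$ has intensities $(F^v)$ if $\lambda^v_t=F^v(x_t)$. A **linear Hawkes process** has intensities of order at most one, with $h_0>0$ and with $h_1$ nonnegative and integrable.

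**Assumption 2.2.** *The process $N$ is stationary and has $\mathcal F_t$-intensities $\lambda^v\ge\varepsilon$, $v\in V$, for some $\varepsilon\in(0,1]$.*

A property holds for **almost every configuration** if, for each $n\ge0$, it holds for almost every $n$-tuple. A finite random configuration that is absolutely continuous with respect to a Poisson process then has the property almost surely, and so do all its subsets.

**Lemma 2.3.** *Let $F\ge0$ almost everywhere, and let $B$ be a set of lags. Suppose that $F(y\cup z)=F(y)+\sum_{u\in z}f(u;y)$ whenever $z\subseteq B$ and $y\cap B=\emptyset$. Then for almost every $y$, we have $f(\cdot\,;y)\ge0$ almost everywhere.*

*Proof.* Otherwise $f(\cdot\,;y)\le-c$ on a set of positive measure. Adding sufficiently many points from this set makes $F$ negative. □

### 2.2 Likelihoods

Let $P$ be the law of $N$. Let $Q$ agree with $P$ before time $0$, and make $N$ an independent Poisson process on $[0,T]$ with intensities $q^v$ bounded above and away from zero. Then $P\ll Q$ on $\mathcal F_t$ for $t\le T$, with density

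$$Z_t=\prod_{(s,v):\,0\le s\le t}\frac{\lambda^v_s}{q^v_s}\ \exp\Big(-\sum_v\int_0^t(\lambda^v_s-q^v_s)\,ds\Big).\tag{2}$$

The product runs over the events. The process $Z$ is a $Q$-martingale that jumps only at events (Jacod 1975). We always use the version $\lambda^v\vee\varepsilon$ of the intensity.

**Lemma 2.4.** *Suppose Assumption 2.2 holds and $N$ has polynomial intensities $(F^v)$, with bounded kernels that vanish when some lag exceeds $A$. Then $F^v\ge\varepsilon$ for almost every configuration, and $[-A,0)$ is empty with positive probability.*

*Proof.* The integral in (2) is finite, so $Z_A>0$ and the law of $N$ on $[0,A]$ is equivalent to a Poisson law. Both claims follow by stationarity. □

## 3 Exponential Moments

In this section, the kernels are arbitrary measurable functions. We state the result first and prove it by forcing the process to follow a Poisson process of high rate.

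**Theorem 3.1.** *Suppose Assumption 2.2 holds and $\mathbb E e^{c\Lambda_0}<\infty$ for some $c>0$, where $\Lambda=\sum_v\lambda^v$. Let $F$ be a polynomial such that $F(x_0)$ is almost surely defined and $|F(x_0)|$ has an exponential moment. Then $F$ has order at most one. In particular, each $\lambda^v$ has order at most one or has no expansion of finite order.*

The next lemma combines the entropy inequality with Grönwall's inequality, as in the relative entropy method (Yau 1991).

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, fix $T$. For $K\ge2$ and $1\le q^v\le K$, we have $Q\ll P$ on $\mathcal F_T$ and*

$$\mathbb E_Q|F(x_T)|\le CK\log K,$$

*with $C$ independent of $K$ and $q$.*

*Proof.* Let $\tau_m=\inf\{t:Z_t\le1/m\}$. A jump multiplies $Z$ by at least $\varepsilon/K$, so $Z_{t\wedge\tau_m}\ge\varepsilon/(Km)$. Hence $H(t)=-\mathbb E_Q\log Z_{t\wedge\tau_m}$ is nonnegative and bounded. For an $\mathcal F_t$-measurable $W\ge0$, Jensen's inequality gives

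$$c\,\mathbb E_Q[W1_{\{t\le\tau_m\}}]\le H(t)+\log\mathbb E_Pe^{cW}.\tag{3}$$

By (2), we have $-\log Z_t\le N([0,t]\times V)\log(K/\varepsilon)+\int_0^t\Lambda_s\,ds$. Applying (3) at time $s$ with $W=\Lambda_s$, we obtain

$$H(t)\le CK\log K+\frac1c\int_0^tH(s)\,ds .$$

Thus $H(T)\le CK\log K$, uniformly in $m$.

Since $\log Z\le Z$, we also have $H(T)\ge Q(\tau_m\le T)\log m-1$. Therefore $Q(\tau_m\le T)\to0$, so that $Z_T>0$ almost surely and $Q\ll P$. Now take $W=|F(x_T)|$ in (3), decreasing $c$ if necessary, and let $m\to\infty$. □

*Proof of Theorem 3.1.* Suppose $F$ has order $M\ge2$, and let $B_1,\dots,B_M\subseteq(0,T)\times V$ be measurable. Take the following independent configurations of lags at time $T$:

- $y$, which comes from the events before time $0$;
- $\Pi_0$, a Poisson process of rate $1$ on $(0,T)\times V$;
- $\Pi_i$, a Poisson process of rate $K$ on $B_i$, for $1\le i\le M$.

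For $S\subseteq\{1,\dots,M\}$, let $x^S=y\cup\Pi_0\cup\bigcup_{i\in S}\Pi_i$. Lemma 3.2 applies to each $x^S$, and

$$\sum_S(-1)^{M-\#S}F(x^S)=\sum_{u_1\in\Pi_1,\dots,u_M\in\Pi_M}h_M(u_1,\dots,u_M).\tag{4}$$

So the right side has expected absolute value $O(K\log K)$. Restricting to the event that every $\Pi_i$ has one point shows that $h_M$ is integrable over $B_1\times\dots\times B_M$. The mean of (4) is then $K^M\int_{B_1\times\dots\times B_M}h_M$.

Letting $K\to\infty$, we find that this integral is zero. Since $T$ and the sets $B_i$ were arbitrary, $h_M=0$ almost everywhere, a contradiction. □

For $O\subseteq V$, let $\lambda^{v,O}_t$ be the conditional mean of $\lambda^v_t$ given the strict past of $N^O$.

**Corollary 3.3.** *Let $N$ satisfy the hypotheses of Theorem 3.1. Every $\lambda^{v,O}$ has order at most one or has no expansion of finite order. If $\lambda^{v,O}$ has finite order for all $v\in O$, then $N^O$ is a linear Hawkes process.*

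*The hypotheses hold for every subcritical stationary linear Hawkes process with bounded kernels.*

*Proof.* The intensities of $N^O$ are the $\lambda^{v,O}$ with $v\in O$. Conditional expectation preserves the lower bound and the exponential moment, so Theorem 3.1 applies to $N^O$.

Suppose $F=\lambda^{v,O}$ has order at most one. Taking means in (4) with $M=1$ gives $K\int_{B_1}h_1\ge-\mathbb EF(x^\emptyset)$ for every $K$. Hence $h_1\ge0$, and $h_1$ is integrable because $F(x_0)$ has finite mean. Under $Q$, the interval $[0,T]$ is empty with positive probability, independently of the past. So $h_0$ plus the contribution of lags beyond $T$ is at least $\varepsilon$ almost surely. Letting $T\to\infty$ gives $h_0\ge\varepsilon$.

For the last claim, bound $\Lambda_0$ by a constant plus the sum of a bounded integrable function $g$ over the lags. In the cluster representation (Hawkes and Oakes 1974), the cluster size $\zeta$ has an exponential moment. A cluster translated to start at $s$ contributes an amount $Y_s\le\|g\|_\infty\zeta$, and $\int Y_s\,ds=\|g\|_1\zeta$. For small $c$,

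$$\int\mathbb E(e^{cY_s}-1)\,ds\le c\|g\|_1\,\mathbb E\big[\zeta e^{c\|g\|_\infty\zeta}\big]<\infty .$$

The exponential formula for Poisson processes now gives $\mathbb Ee^{c\Lambda_0}<\infty$. □

**Example 3.4.** Neither hypothesis of Theorem 3.1 can be dropped. If $f(m)=0$, the intensity $f(N[t-1,t))$ keeps the count at most $m$, and it is a polynomial by interpolation. Bounded intensities that may vanish can thus have any order.

If instead $N^a$ is Poisson and $\lambda^b_t=1+N^a[t-1,t)^2$, then $\lambda^b$ has order two and all moments are finite. In this example the nonlinear term does not feed back into itself. ∘

## 4 Small Values of Polynomials

In this section, we show that a polynomial in many Poisson points is rarely small. Section 4.1 treats one Poisson process. Section 4.2 treats a sequence of them, each with an intensity that depends on the previous ones.

We repeatedly use a consequence of Fubini's theorem. Let $B\subseteq X\times Y$ have measure at least $w$, where $X$ and $Y$ have measure at most $L$. Then

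$$\text{the points of }X\text{ whose section has measure at least }w/2L\text{ form a set of measure at least }w/2L.\tag{5}$$

### 4.1 One block

**Lemma 4.1.** *Let $\Pi$ be a Poisson process of rate $K$ on a set $S$ of measure at most $L$. Let $G$ be a polynomial of order at most $j$. Suppose its kernel $g$ of order $j$ satisfies $|g|\ge a>0$ on a subset of $S^j$ of measure at least $w>0$. Then for $b\ge1$,*

$$P\big(|G(\Pi)|<ab^j\big)\le C\,(b/\sqrt K)^{2^{-j}},$$

*where $C$ depends only on $j$, $w$ and $L$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. We may assume $b\le\sqrt K$. Split $\Pi$ into independent processes $\Pi_1,\Pi_2$ of rate $K/2$, and let $\Pi_1'$ be an independent copy of $\Pi_1$. If $p$ is the probability in question, the Cauchy–Schwarz inequality gives

$$p^2\le P\big(|G(\Pi_1\cup\Pi_2)-G(\Pi_1'\cup\Pi_2)|<2ab^j\big).$$

As a function of $\Pi_2$, this difference has order at most $j-1$. Its kernel of that order is

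$$g'(u)=\sum_{s\in\Pi_1}g(u,s)-\sum_{s\in\Pi_1'}g(u,s).$$

By (5), there is a set $Y$ of measure at least $c$ such that $\{s:|g(u,s)|\ge a\}$ has measure at least $c$ for each $u\in Y$. Given $\Pi_1\cup\Pi_1'$, the sum $g'(u)$ has independent fair signs. If $n$ of its terms have modulus at least $a$, the Littlewood–Offord inequality (Erdős 1945) bounds the probability of $|g'(u)|<2ab$ by $Cb/\sqrt{n+1}$. For $u\in Y$, the number $n$ is Poisson with mean at least $cK$. The unconditional probability is therefore at most $Cb/\sqrt K$.

By Markov's inequality, $|g'|\ge2ab$ on half of $Y$, except with probability $Cb/\sqrt K$. The induction hypothesis, with $2ab$ in place of $a$, gives $p^2\le C(b/\sqrt K)^{2^{1-j}}$. □

### 4.2 Several blocks

Let $E_1,\dots,E_r$ be disjoint sets of lags of finite measure, called **blocks**. They are filled in the order $E_r,\dots,E_1$. Precisely, there are $\sigma$-fields $\mathcal G_r\subseteq\dots\subseteq\mathcal G_1$ such that $\mathcal G_k$ contains $x\cap E_l$ for $l>k$, and $x\cap E_k$ is a finite Poisson process given $\mathcal G_k$. Block $k$ is **$(K,\eta)$-full** if its conditional intensity is at least $K$ outside a set of measure at most $\eta$.

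A tuple $(j_1,\dots,j_r)$ **occurs** in a polynomial $G$ if the corresponding kernel is not zero almost everywhere on $E_1^{j_1}\times\dots\times E_r^{j_r}$. We set the kernels equal to zero on all other such products. The lexicographically largest tuple that occurs is the **leading degree**.

Given the leading degree, define for $u\in E_1^{j_1}\times\dots\times E_{k-1}^{j_{k-1}}$

$$G_k(u;x)=\sum_{y\subseteq x\cap(E_k\cup\dots\cup E_r)}h(u\cup y).$$

Then $G_1=G$, while $G_{r+1}$ does not depend on $x$. By maximality, $G_k(u;x)$ has order at most $j_k$ in the points of $E_k$, and its kernel of that order is $G_{k+1}(u,\cdot\,;x)$.

**Lemma 4.2.** *Let $G$ be a nonzero polynomial of order at most $M$. There are $a,w,\eta,C>0$, depending only on $G$ and the blocks, with the following property. Let $\theta\le1$ and $K_1,\dots,K_r\ge\theta^{-2}$. Outside an event of probability at most $C\theta^{2^{-M}}$, if every block $l$ is $(K_l,\eta)$-full, then for every $k$*

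$$|G_k(u;x)|\ge a\prod_{l\ge k}(\theta\sqrt{K_l})^{j_l}\quad\text{on a set of }u\text{ of measure at least }w.\tag{6}$$

*The bound also holds conditionally on $\mathcal G_r$. For $k=1$, (6) is a lower bound on $|G(x)|$.*

*Proof.* We argue downwards in $k$, decreasing $w$ at each step. For $k=r+1$, the claim holds for suitable $a$ and $w$ because the leading degree occurs.

Suppose (6) holds at $k+1$ and block $k$ is full. Both events belong to $\mathcal G_k$. Let $S\subseteq E_k$ be the set where the intensity is at least $K_k$. For small $\eta$, the pairs $(u,u')$ that satisfy (6) at $k+1$ and have $u'\in S^{j_k}$ still have measure at least $w/2$. By (5), there is a set $Y$ of values of $u$, of measure at least $c$, whose sections have measure at least $c$.

Write $x\cap E_k$ as a Poisson process of rate $K_k$ on $S$ together with an independent remainder, and condition on the remainder. This does not change the kernel of order $j_k$. Lemma 4.1, with $b=\theta\sqrt{K_k}$, shows that each $u\in Y$ violates the inequality in (6) with probability at most $C\theta^{2^{-M}}$. By Markov's inequality, half of $Y$ satisfies it, except with twice that probability. Summing over the steps proves the lemma. □

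## 5 Feedback and Heavy Tails

In this section, we determine which polynomial models in the following class have all moments finite. We state the theorem first and prove it in Sections 5.1 to 5.4.

**Assumption 5.1.** *The kernels of the polynomials $(F^v)$ are bounded and vanish when some lag exceeds $A$. In addition, one of the following holds.*

- *All kernels are nonnegative.*
- *There is a **latency** $\delta>0$: all kernels vanish when some lag is at most $\delta$.*

Draw an edge $a\to v$ if some kernel of $F^v$ is not zero almost everywhere on the tuples containing the mark $a$. The **component** $D(v)$ consists of $v$ and the nodes that are both ancestors and descendants of $v$.

**Definition 5.2.** A node $v$ is **linear** if every kernel of $F^v$ of order at least two vanishes almost everywhere on the tuples containing a mark in $D(v)$. Equivalently,

$$F^v(x)=B^v(x)+\sum_{u\in x\text{ with mark in }D(v)}h^v_1(u),\tag{7}$$

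where the polynomial $B^v$ involves only marks outside $D(v)$. The model is a **cascade** if every node is linear. A cascade is **subcritical** if, for each component $D$, the matrix $\Gamma_D=\big(\int h^v_1(s,a)\,ds\big)_{v,a\in D}$ has spectral radius less than one. ∘

If $F^v\ge\varepsilon$ almost everywhere, then $B^v\ge\varepsilon$, and the kernel in (7) is nonnegative by Lemma 2.3. Each component of a cascade is thus a linear Hawkes process whose baseline is driven by earlier components.

**Theorem 5.3.** *Let $(F^v)$ satisfy Assumption 5.1, with $F^v\ge\varepsilon$ almost everywhere.*

*(a) If some node is not linear, then every stationary process with these intensities satisfies, for some $\gamma<\infty$,*

$$P\big(N([0,1]\times V)\ge z\big)\ge z^{-\gamma}\qquad\text{for all large }z.$$

*(b) There is a stationary process with these intensities and with counts having all moments finite if and only if the model is a subcritical cascade.*

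By Lemma 2.4, the lower bound on $F^v$ is automatic for a process satisfying Assumption 2.2.

### 5.1 Reduction to an empty past

In the case of a latency, rescale time so that $\delta=1$, and take $A$ to be an integer. Given its past, the process is then Poisson on any interval of length one. Let $P_0$ be its law when started at time $0$ with an empty past. We will prove the following.

**Proposition 5.4.** *If there is a latency and some node is not linear, then*

$$P_0\big(N([n,n+1)\times V)\ge2^n\big)\ge c^{\,n+1}\qquad\text{for all }n\ge A.$$

Events of positive probability under $P_0$ carry over to a stationary process $N$ as follows.

If there is a latency, then $[-A,0)$ is empty with positive probability by Lemma 2.4. On that event the future has law $P_0$.

If the kernels are nonnegative, obtain $F_\delta$ by setting them to zero whenever some lag is at most $\delta$. For small $\delta$, this changes neither the graph, the orders, nor the set of linear nodes. Starting at time $0$, retain each event $(t,v)$ of $N$ with probability $F^v_\delta(x'_t)/F^v(x_t)$, where $x'_t$ consists of the events retained so far. The ratio is at most one by monotonicity. The retained process has intensities $F_\delta$, so $N$ contains a process with the corresponding law $P_0$.

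In both cases, stationarity turns Proposition 5.4 into Theorem 5.3(a). The length of the interval is immaterial, by a union bound.

### 5.2 A steered process

Fix a component $D$ with a nonlinear node, and let $U$ be the set of its ancestors outside $D$. The nodes in $U\cup D$ evolve autonomously, and we discard the others. We use the blocks

$$E_k=(k,k+1]\times D\quad(1\le k<A),\qquad E_A=(0,A]\times U .$$

For each linear $v\in D$, choose a parent $a(v)\in D$ on a shortest directed path from the nonlinear nodes of $D$ to $v$. Choose also a block on which $h^v_1(\cdot,a(v))$ has positive integral, and call that integral $4m_v$. Put $\kappa_v=1$ at the nonlinear nodes, and

$$\kappa_v=2^{-A}\min(1,m_v)\,\kappa_{a(v)}$$

at the linear nodes. Let $\kappa=\min_v\kappa_v$ and $K_n=2^nK_0$. We aim to keep the intensity of $v$ above $\kappa_vK_n$ during most of $I_n=[n,n+1)$.

Define a law $Q'$ as follows.

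- The nodes in $U$ are independent Poisson processes of rate $R$.
- A node $v\in D$ has intensity $q^v_t=\kappa_vK_n$ on $I_n$ for $n<A$, and $q^v_t=F^v(x_t)$ for $t\ge A$.

We call the events in $U$, and all events before time $A$, **forced**.

The steered law $Q$ adds a few more events. Divide time into cells of length $\tau$, with $1/\tau$ an integer. Give each cell and each $v\in D$ an independent uniform variable $\xi\in[0,1]$. On a cell in $I_n$, add to the events of rate $q^v_t$ independent **extra** events of rate

$$\xi R\sqrt{K_n}\ 1_{\{q^v_t\ge\kappa_vK_n\}}.$$

All events, including the extra ones, enter $x_t$.

Call $I_n$ **good** if it contains at most $L$ forced events and, for every $v\in D$, the set $\{t\in I_n:q^v_t<\kappa_vK_n\}$ has measure at most $\eta$. Let $\Omega_n$ be the event that $I_0,\dots,I_n$ are good. For $n<0$, let $\Omega_n$ be the whole space. The parameters are chosen in the order $\tau,\eta,R,K_0,L$.

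### 5.3 One step

**Lemma 5.5.** *Let $\tau$ and then $\eta$ be sufficiently small, and let $p>0$. There is an $R$ such that, for all large $K_0$ and all $L$,*

$$Q\big(F^v(x_t)<\kappa_vK_n,\ \Omega_{n-1}\mid\mathcal F_{n-A}\big)\le p\qquad(n\ge A,\ t\in I_n,\ v\in D).$$

*Proof.* Put $K=\kappa K_{n-A}$. We are in the setting of Section 4.2. Here $\mathcal G_A$ is the history before $t-A$. For $k<A$, the field $\mathcal G_k$ is generated by all events in $U$, all the variables $\xi$, and the events in $D$ before $t-k-1$. Block $A$ has rate $R$. On $\Omega_{n-1}$, every other block is $(K,2\eta\,\#D)$-full.

*Linear nodes.* By (7), $F^v(x_t)$ is at least the sum of $h_1^v$ over the points of mark $a(v)$ in the chosen block. For small $\eta$, this Poisson sum has conditional mean at least $2m_v\kappa_{a(v)}K_{n-A}\ge2\kappa_vK_n$ on $\Omega_{n-1}$. Its variance is at most a constant times its mean. Chebyshev's inequality bounds the probability of failure by $C/K$.

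*Nonlinear nodes.* Let $E_i$, with $i<A$, be the first block that contains an argument of a nonzero kernel of $F^v$ of order at least two. Points in $E_1,\dots,E_{i-1}$ enter only through $h_1^v$, which is nonnegative there by Lemma 2.3. Deleting these points gives a polynomial $G$ with

$$F^v(x)\ge G(x)\ge0\qquad\text{for almost every }x.$$

Its leading degree $(j_i,\dots,j_A)$ has $j_i\ge1$ and total at least two. There are two cases.

*Case 1: the leading degree is not $(2,0,\dots,0)$.* Let $K\ge R\ge\theta^{-2}$. We claim that on $\Omega_{n-1}$, outside an event of conditional probability at most $C\theta^{2^{-M}}$,

$$G(x_t)\ge c\,\theta^3K\sqrt R,\tag{8}$$

where $M$ is the order of $F^v$. If $j_i\ge2$, the total degree is at least three, and (8) follows from Lemma 4.2.

If $j_i=1$, Lemma 2.3 gives $G_{i+1}\ge0$ and

$$G(x_t)\ge\sum_{u\in x_t\cap E_i}G_{i+1}(u;x_t).$$

Outside the exceptional event of Lemma 4.2, we have $G_{i+1}\ge c\theta\sqrt R$ on a $\mathcal G_i$-measurable set of measure at least $w$. If block $i$ is full and $\eta$ is small, this set receives at least $wK/4$ points, except with probability $C/K\le C\theta^2$. This proves (8).

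Since $K_n=2^AK/\kappa$, it now suffices to take $\theta$ small and then $R$ large.

*Case 2: the leading degree is $(2,0,\dots,0)$.* Now $G$ has order two in the points of $E_i$, with a bounded deterministic kernel $g$ of order two. Choose a Lebesgue point $(u_1,u_2)$ of $g$, with distinct interior lags, at which $g\neq0$.

For small $\tau$, the cells that contain these two lags at time $t$ are disjoint and lie in $E_i$. The integral of $g$ over their product has modulus at least $2c\tau^2$, uniformly in $t$. Let $S_1,S_2$ be the parts of these marked cells where extra events are added. For small $\eta$, on $\Omega_{n-1}$,

$$\Big|\int_{S_1\times S_2}g\Big|\ge c\tau^2 .\tag{9}$$

Let $\Pi_l$ be the extra events in $S_l$. Their rate is $\xi_lr_l$, where $r_l\ge R\sqrt{K_{n-A}}$. Condition on the events in $U$, on the history before block $i$, and on all other events in that block. This determines $S_1$ and $S_2$, and leaves $(\xi_1,\Pi_1)$ and $(\xi_2,\Pi_2)$ independent, with each $\xi_l$ uniform.

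Take independent copies $(\xi_l',\Pi_l')$. Two applications of the Cauchy–Schwarz inequality give, conditionally,

$$Q(|G|<K_n)^4\le Q(|\Delta|<4K_n),\qquad \Delta=\iint g\;d(\Pi_1-\Pi_1')\,d(\Pi_2-\Pi_2').$$

Given the four uniform variables, $\Delta/(r_1r_2)$ has variance at most $C/R$ and mean

$$(\xi_1-\xi_1')(\xi_2-\xi_2')\int_{S_1\times S_2}g .$$

Moreover $4K_n/(r_1r_2)\le2^{A+2}/R^2$. When (9) holds, the probability therefore tends to zero as $R\to\infty$, uniformly in $t$ and $K_0\ge1$. □

### 5.4 Removing the steering

*Proof of Proposition 5.4.* Take $\eta\le1/2$, and apply Lemma 5.5 with $p=2^{-A-2}\eta/\#D$. Choose $L$ so that each $I_n$ contains more than $L$ forced events with probability at most $2^{-A-2}$.

Write $s_n=Q(\Omega_n)$. Since $\Omega_{n-A-1}\in\mathcal F_{n-A}$, integration over $t\in I_n$ and Markov's inequality give

$$s_n\ge s_{n-1}-2^{-A-1}s_{n-A-1}.$$

This also holds for $n<A$, where only the bound on forced events can fail. By induction $s_n\ge s_{n-1}/2$, and so $s_n\ge2^{-n-1}$.

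The likelihood ratio of Poisson intensity $q+e$ to intensity $q$ has second moment $\exp(\int e^2/q)$ under the latter. For the extra events, the exponent is at most $R^2\#D/\kappa$ on each $I_n$, whatever the values of the variables $\xi$. The Cauchy–Schwarz inequality yields

$$Q'(\Omega_n)\ge s_n^2\,e^{-(n+1)R^2\#D/\kappa}\ge c_1^{\,n+1},\tag{10}$$

where $c_1>0$ does not depend on $K_0$.

The likelihood ratio of $P_0$ to $Q'$ involves only the forced events and their intensities. On $\Omega_n$ there are at most $L(n+1)$ such events. Their intensities depend only on forced events, so under both laws they lie between positive constants. Hence $P_0(\Omega_n)\ge c^{\,n+1}$.

Finally, let $v$ be nonlinear and $n\ge A$. The event $\{\int_{I_n}F^v(x_t)\,dt\ge K_n/2\}$ contains $\Omega_n$ and belongs to $\mathcal F_n$. Given this event, $N^v(I_n)\ge2^n$ with probability at least $1/2$, provided $K_0$ is large. □

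*Proof of Theorem 5.3.* Part (a) follows from Section 5.1.

If all moments are finite, (a) shows that the model is a cascade. Taking means in (7), the positive vector $m$ of mean rates on a component satisfies $m\ge\varepsilon\mathbf 1+\Gamma_Dm$. So $\Gamma_D$ has spectral radius less than one.

Conversely, we build a subcritical cascade one component at a time, with ancestors first. Given the earlier components, let immigrants of mark $v$ arrive at rate $B^v(x_s)$, and attach independent Hawkes clusters to them. This gives a stationary process with intensities (7).

Given the earlier components, the count in $[0,1]$ has $k$th cumulant

$$\sum_v\int B^v(x_s)\,\mathbb E\,Y_{s,v}^k\,ds,$$

where $Y_{s,v}$ is the contribution of a cluster started at $(s,v)$. The integral $\int\mathbb EY_{s,v}^k\,ds$ is at most the $k$th moment of the cluster size, which is finite. By induction, $B^v(x_s)$ is stationary with all moments finite. Minkowski's inequality shows that every conditional cumulant has all moments finite, and hence so does the count. □

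**Example 5.6.** Part (a) is not vacuous. Consider a delayed version of the model of Blanc, Donier and Bouchaud (2017):

$$\lambda^+_t=\lambda^-_t=1+\beta\big((N^+-N^-)[t-2,t-1)\big)^2,\qquad0<\beta<\tfrac12 .$$

From an empty past, $N^+-N^-$ is a martingale, which gives $\mathbb E\lambda^\pm_t\le1/(1-2\beta)$. The configurations on successive intervals of length two form a Markov chain. The bound on the mean keeps the probability of the empty configuration away from zero, so that state is positive recurrent. A stationary version of the chain, shifted by a uniform time in $[0,2]$, is a stationary point process with these intensities. Theorem 5.3 shows that it has an infinite moment. ∘

## 6 A Single Coordinate

In Example 5.6, subtracting one coordinate from the other removes the intensity and leaves only noise. In this section, we show that a single coordinate cannot achieve this.

**Theorem 6.1.** *Let $N$ have one coordinate and satisfy Assumption 2.2. Suppose its intensity is a polynomial satisfying Assumption 5.1. Then $N$ is a linear Hawkes process. No moment condition is assumed.*

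Suppose for a contradiction that the intensity $F$ has order $M\ge2$. We will show that, with latency one,

$$P_0\Big(\int_{I_n}F(x_t)\,dt\to\infty\Big)>0.\tag{11}$$

By Section 5.1, $\int_{I_n}\lambda_t\,dt$ then tends to infinity with positive probability for the stationary process. This is impossible for a sequence of finite, identically distributed random variables. So $F$ has order at most one, and Lemmas 2.3 and 2.4 give $h_1\ge0$ and $h_0\ge\varepsilon$.

### 6.1 Polynomials of lower order

We use the blocks $E_k=(k,k+1]$ for all $k\ge1$. Poisson noise at rate $K$ has size $K^{1/2}$. The next lemma shows that a nonconstant polynomial of lower order than the intensity is much larger than this.

**Lemma 6.2.** *Let $H$ be a nonconstant polynomial of order less than $M$, with bounded kernels supported on lags in $(1,A]$. There is an integer $\ell$ with the following property. Suppose a process has intensity $F$ on $[t-\ell,t)$, and let $\Omega$ be the event that $E_1,\dots,E_{\ell-1}$ are $(K,1/\ell)$-full at time $t$. Then for all $K\ge1$,*

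$$P\big(|H(x_t)|<K^{3/4},\ \Omega\big)\le\ell K^{-1/\ell}.$$

*Proof.* We take conditional expectations one block at a time, for as long as the current block enters linearly. Put $H_1=H$. Suppose that $H_k$ depends only on lags greater than $k$, and that almost everywhere

$$H_k(x)=\sum_{u\in x\cap E_k}f(u)+H_k'(x),\tag{12}$$

where $f$ is deterministic and $H'_k$ depends only on lags greater than $k+1$. Then define

$$H_{k+1}(x)=\int_{E_k}f(u)F(x-u)\,du+H'_k(x),$$

where $x-u=\{s-u:s\in x,\ s>u\}$. Because of the latency, $H_{k+1}$ depends only on lags greater than $k+1$. It has bounded kernels, finite memory and order at most $M$. Also, $H_{k+1}(x_t)$ is the conditional mean of $H_k(x_t)$ given the history before block $k$.

We claim that (12) fails for some $k$. Otherwise the construction defines a locally bounded function $f$ on $(1,\infty)$. It is not zero almost everywhere, because $H$ is nonconstant. Since $H$ has order less than $M$ and $M\ge2$, the kernel of order $M$ of $H_k$ is

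$$\int_1^kf(u)\,h_M(s_1-u,\dots,s_M-u)\,du .$$

This vanishes almost everywhere on $\{\min_is_i\le k\}$, and on that set the upper limit may be replaced by $\infty$. Letting $k$ grow, we find that for almost every $(z_2,\dots,z_M)$, the convolution of $f$ with

$$s\mapsto h_M(s,s+z_2,\dots,s+z_M)$$

is zero. By the theorem of Titchmarsh (1926), two locally integrable functions on a half-line have zero convolution only if one of them is zero. Hence $h_M=0$ almost everywhere, a contradiction.

Let $k$ be the first index at which (12) fails. The leading degree of $H_k$ then has total at least two. For $\ell$ large enough, Lemma 4.2 with $\theta=K^{-1/16}$ gives

$$P\big(|H_k(x_t)|<cK^{7/8},\ \Omega\big)\le CK^{-c}.\tag{13}$$

It remains to pass from $H_k$ back to $H_1$. Put $\gamma=1/(16k)$. For $l<k$, condition on the history before block $l$. Then $H_l-H_{l+1}$ is a centered Poisson integral of a bounded function, with some variance $\sigma^2$. Suppose $|H_{l+1}|\ge yK^\gamma$, where $y\ge1$ and $K$ is large.

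- If $\sigma\le yK^{\gamma/2}$, Chebyshev's inequality gives $P(|H_l|<y)\le CK^{-\gamma}$.
- If $\sigma>yK^{\gamma/2}$, we use the Berry–Esseen bound for Poisson integrals, whose error is at most $C\sup_{E_l}|f|/\sigma$. It gives $P(|H_l|<y)\le Cy/\sigma\le CK^{-\gamma/2}$.

Each step thus loses a factor $K^\gamma$, outside an event of probability at most $CK^{-\gamma/2}$. Starting from (13), we arrive at $|H|\ge cK^{13/16}\ge K^{3/4}$ for large $K$. A sufficiently large $\ell$ absorbs all the constants. □

### 6.2 Growth without steering

*Proof of Theorem 6.1.* We prove (11), using the notation of Section 5 with $U=\emptyset$ and $\kappa=1$. We first show that, for small $\eta$ and large $K_0$,

$$Q'\big(F(x_t)<K_n,\ \Omega_{n-1}\big)\le CK_n^{-c}\qquad(n\ge n_0,\ t\in I_n),\tag{14}$$

with $n_0\ge A$, $c$ and $C$ independent of $K_0$. Take $G$ and $i$ as in the proof of Lemma 5.5.

In Case 1, the proof of (8) does not use the extra events. Since $U$ is empty, it holds with $K$ in place of $R$. Taking $\theta=K^{-1/12}$ gives $G\ge cK^{5/4}$ outside an event of probability $CK^{-c}$, which proves (14).

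In Case 2, define for $u\in E_i$

$$H(u;x)=G(x\cup\{u\})-G(x).$$

This polynomial has order less than $M$. It is nonconstant for $u$ in a set of positive measure, because $g$ is nonzero. By countable subadditivity, a single integer $\ell$ works in Lemma 6.2 for a set of $u$ of outer measure $w>0$.

Take $\eta\le\min(w/8,1/2\ell)$, $n_0=A+\ell$ and $K=K_{n-\ell}$. For fixed $t$, the set of $u$ satisfying the probability bound of Lemma 6.2 is measurable, and it has measure at least $w$.

In what follows we work on $\Omega_{n-1}$ and discard events of probability $CK^{-c}$. By Markov's inequality, $|H(u;x_t)|\ge K^{3/4}$ on a set of measure at least $w/2$.

Let $S\subseteq E_i$ be the set where the intensity is at least $K$. Write $x_t=x'\cup\Pi$, where $\Pi$ is a Poisson process of rate $K^{2/3}$ on $S$. Given the earlier history, it is independent of the other points in $E_i$. Let $\Pi'$ be an independent copy. Points at lags below $i$ do not enter $G$, and we ignore them.

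We may assume that $\#\Pi$ and $\#\Pi'$ are at most $2K^{2/3}$. Since $|H(u;x_t)-H(u;x')|\le\|g\|_\infty\#\Pi$, one of the sets

$$S_\pm=\{u\in S:\ \pm H(u;x')\ge K^{3/4}/2\}$$

has measure at least $w/8$. These sets do not depend on $\Pi$ or $\Pi'$. We may therefore assume that both processes have at least $cK^{2/3}$ points in such a set.

If the set is $S_+$, remove the points $y=\Pi\cap S_+$. Since $G$ is nonnegative and quadratic in the points of $E_i$,

$$G(x_t)\ge G(x_t)-G(x_t\setminus y)\ge\sum_{u\in y}H(u;x')-CK^{4/3}\ge cK^{17/12}.$$

If the set is $S_-$, add the points $y=\Pi'\cap S_-$. Then

$$G(x_t)\ge G(x_t)-G(x_t\cup y)\ge-\sum_{u\in y}H(u;x')-CK^{4/3}\ge cK^{17/12}.$$

As $K_n=2^\ell K$, this proves (14).

Combining (10), (14) and Markov's inequality gives

$$Q'\Big(\bigcap_n\Omega_n\Big)\ge c_1^{\,n_0}-\frac C\eta\sum_{n\ge n_0}K_n^{-c}.$$

The first term does not depend on $K_0$, so the right side is positive for large $K_0$. Finally, $Q'\ll P_0$ on the whole half-line, because their intensities differ only on $[0,A)$. This proves (11). □

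*Remark.* For bounded kernels of finite memory, there is a further case that needs neither nonnegativity nor a latency. Suppose $M\ge2$ and $h_M$ has a nonzero limit at the origin. By Lemma 2.4 the limit must be positive. After an empty interval of length $A$, any $n$ events in a sufficiently short time give an intensity of at least $\max(\varepsilon,cn^M-C)$. Comparison with a pure birth process gives explosion with positive probability. So no process with one coordinate and such an intensity satisfies Assumption 2.2. ∘

## 7 Discussion

In this paper, we have studied when a truncated intensity expansion can be exact, for stationary processes with intensities bounded away from zero.

For marginalized Hawkes processes with bounded kernels, an expansion of order $M$ is exact only when the first-order expansion already is. Higher orders can improve the approximation, as proved by Thams (2019). In this class, however, they never turn a misspecified polynomial model into a correctly specified one. A test that fits a polynomial of fixed order must therefore account for approximation error whenever the linear model fails.

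The results also restrict the use of polynomials as generative models, for instance to simulate the long-run effect of an intervention. Under Assumption 5.1, finite moments allow interactions only in the input that a component receives from earlier components. With one coordinate, any interaction rules out stationarity, however small its kernel.

We have not proved Theorems 5.3 and 6.1 for general signed kernels without a latency. There the process can react to its own noise arbitrarily fast, and Section 4.2 does not apply. Theorem 3.1 does cover such kernels. None of our results concerns a polynomial passed through a nonlinear link function, and Example 3.4 shows that intensities which may vanish behave differently.
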